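# The direction of sample selection bias in monotone causal models: A complete path criterion under concave selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When sample selection opens a path that cannot be blocked, investigators often claim to know at least the direction of the bias. They multiply the signs along the path and flip the result once for each collider. This rule can fail even in a randomized experiment with logistic attrition. We determine when it is right.

Our models have finite-valued variables and structural equations that are monotone along signed edges. The treatment is binary. It is randomized or, more generally, depends through additive indices on unadjusted causes that have no unadjusted parents. The graph may contain any number of hidden variables, colliders and overlapping paths.

Suppose designated selection probabilities are concave in an additive index, up to multiplicative main effects. We give a polynomial-time graphical criterion that is necessary and sufficient for the bias to have a given sign in every such model. We also show that concavity is exactly the right assumption: a smooth link validates the criterion in every such graph if and only if it is an exponential times a concave function. For logistic selection with probabilities between $p$ and $q$, this means $\arcsin\sqrt q-\arcsin\sqrt p\le\pi/4$. Both results rest on a new correlation inequality.

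## 1 Introduction

Selective sampling can bias an effect estimate even for the units in the sample. Rohde and Hazlett (2022) give a graphical criterion under which covariate adjustment removes this threat to internal validity. In several of their examples, including police stops and attrition from online experiments, the criterion fails because a cause of selection is unobserved. What matters then is the direction of the bias. A positive finding that is known to be understated is still informative.

The usual argument goes back to Berkson (1946). Two factors that both promote selection should be negatively associated among the selected. Each conditioned collider should therefore reverse the sign of a path, and the bias should have a known sign whenever all open paths agree. This argument has been justified for particular small structures. It is also known that one additional hidden cause of selection can defeat it (Druzdzel and Henrion, 1993b). Which graphs, and which selection mechanisms, make it valid?

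We answer both questions for finite-valued monotone models with a binary treatment, under the restriction on treatment assignment stated in the abstract. That restriction holds in every randomized experiment.

1. **Graphs (Theorem 1).** Under concave selection, three conditions on paths are necessary and sufficient for the sign of the bias to be determined. Selection may precede the treatment, follow it, or act as a mediator. The distributions of the hidden causes are arbitrary.
2. **Mechanisms (Theorem 2).** A smooth link $h$ validates the criterion in every graph exactly when $e^{-\lambda x}h(x)$ is concave for some $\lambda$. A link that fails anywhere already fails in one five-variable experiment.

## 2 Working example: Attrition from an experiment

A treatment $D$ is randomized, and it makes participants more likely to complete the study ($S=1$). Motivation $U$ raises both completion and the outcome $Y$. Spare time $W$ raises completion and affects nothing else. Neither $U$ nor $W$ is recorded. The only open non-causal path is
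$$D\xrightarrow{+}S\xleftarrow{+}U\xrightarrow{+}Y,$$
so the usual rule says that comparing completers understates the effect.

Let $D,U,W$ be independent fair bits. Set $Y=U$, so that the true effect is zero, and let $S=\mathbb 1\{D+U+2W\ge2\}$. Then $P(S=1\mid D,U)=(1+DU)/2$. Among completers, the mean outcome is $2/3$ under treatment and $1/2$ under control. The bias is $+1/6$, contrary to the rule. A sufficiently steep logistic model gives nearly the same answer.

The reversal is caused by $W$, which lies on no path from $D$ to $Y$. Investigators can rarely exclude such variables, so a useful rule must survive their presence. Our results show that it does here if completion follows a logistic model and every participant's completion probability is at least one half.

## 3 Background

**Notation and key quantities.** We consider structural causal models with independent noise terms on a directed acyclic graph $G$. Hidden common causes are vertices of $G$. Each vertex takes finitely many real values, with no bound on their number. The treatment $D$ and the selection indicator $S$ take values in $\{0,1\}$.

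Let $Z$ be the adjustment set, and put $\mathcal C=Z\cup\{S\}$, with $D,Y\notin\mathcal C$. A *stratum* $c$ is a value of $\mathcal C$ with $S=1$. Define
$$\Delta=\mathbb E[Y\mid D=1,\mathcal C=c]-\mathbb E[Y\mid D=0,\mathcal C=c],$$
$$\tau=\mathbb E[Y_1-Y_0\mid \mathcal C=c],\qquad \mathrm{Bias}=\Delta-\tau .$$
Averaging $\Delta$ over the strata of the sample gives the adjustment estimand. Averaging $\tau$ gives the average effect in the selected population. A sign that holds in every stratum therefore holds for these averages.

**Paths.** A vertex is *free* if it is not in $\mathcal C$. It is *upstream* if it is free and has a directed path to $\mathcal C$. Paths do not repeat vertices. A *causal path* is a directed path from $D$ to $Y$, and any other path between them is *non-causal*. A path is *open* if its non-colliders are free and each of its colliders is in $\mathcal C$ or upstream.

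**Standing assumptions.**

- **(G1)** Some causal path avoids $\mathcal C$.
- **(G2)** No free parent of $D$ has a free parent.

## 4 Proposal

### 4.1 Signed selection graphs

A function has sign $+$ in an argument if it is nondecreasing in it, and sign $-$ if it is nonincreasing. The label $?$ imposes nothing. Constant functions have both signs.

**Definition 1 (Signed selection graph).** Take a graph satisfying (G1) and (G2). Label each edge $+$, $-$ or $?$, and declare some vertices of $\mathcal C$ *concave*.

**Definition 2 (Compatibility).** A model and a stratum $c$ are compatible with the signed graph if $P(D=d,\mathcal C=c)>0$ for $d=0,1$ and the three conditions below hold. In (T) and (C), conditioned parents are fixed at $c$ and $u$ ranges over the free parents. Each function $w$ has the sign of the corresponding edge.

- **(M)** Every structural function has the labelled sign in each parent, whatever the values of its other parents and its noise.
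- **(T)** $P(D=1\mid \text{parents})$ is a finite sum $\sum_k\psi_k\big(\sum_u w_{ku}(x_u)\big)$, with each $\psi_k$ nondecreasing.
- **(C)** Each vertex $C$ declared concave satisfies
$$P(C=c_C\mid\text{parents})=\prod_u m_u(x_u)\cdot h\Big(\sum_u w_u(x_u)\Big).$$
Here $m_u\ge0$, and $h\ge0$ is concave on an interval containing all values of the sum.

None of these functions needs to be known. Condition (T) covers randomization and additive logit, probit and threshold assignment. Condition (C) covers linear probability models and selection by independent sufficient causes, for which $h(x)=1-e^{-x}$. We allow the main effects $m_u$ because multiplicative selection by itself creates no association between independent causes (Shahar and Shahar, 2017).

### 4.2 The sign criterion

**Definition 3 (Sign of a path).** A causal path has the product of its edge signs, and is unsigned if it has a $?$ edge.

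A *defect* of an open non-causal path is an interior vertex that is upstream and has an edge of the path pointing into it. Such a path is *unsigned* if it has a defect, a $?$ edge, or a collider in $\mathcal C$ that is not declared concave. Otherwise its sign is
$$(-1)^{\text{number of colliders}}\times\text{the product of its edge signs}.$$

**Definition 4 (Sign criterion).** The graph satisfies the criterion for $\theta\in\{+,-\}$ if:

1. No vertex other than $D$ on a causal path that avoids $\mathcal C$ is upstream.
2. Every causal path that meets $\mathcal C$ has sign $-\theta$.
3. Every open non-causal path has sign $\theta$.

**Theorem 1.** *For every signed selection graph, the following are equivalent.*

- *The graph satisfies the sign criterion for $\theta$.*
- *$\theta\cdot\mathrm{Bias}\ge0$ for every compatible model and stratum.*

*When the criterion fails, there is a counterexample in which no vertex takes more than three values. The criterion can be checked in polynomial time.*

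The criterion holds for both signs exactly when condition 1 holds and there are no paths of the kinds listed in conditions 2 and 3. This is the adjustment criterion of Shpitser et al. (2010), applied to $Z\cup\{S\}$.

The proof also gives a result for direct effects. Write $Y_{d,c}$ for the outcome when $D$ is set to $d$ and $\mathcal C$ to $c$, and let $\tau^{\rm dir}=\mathbb E[Y_{1,c}-Y_{0,c}\mid\mathcal C=c]$. Conditions 1 and 3 alone imply $\theta(\Delta-\tau^{\rm dir})\ge0$. They do so by implying monotone treatment selection (Manski and Pepper, 2000) for $Y_{d,c}$ within the stratum.

### 4.3 Which selection mechanisms obey the criterion?

Let $J$ be an open interval. Let $h:J\to(0,1]$ be nondecreasing and twice continuously differentiable. An *$h$-model* is defined as in Definition 2, except that (C) is replaced by
$$P(C=c_C\mid\text{parents})=h\Big(\sum_u w_u(x_u)\Big),$$
with the sum always in $J$.

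**Theorem 2.** *The following are equivalent.*

- *(a) In every signed selection graph satisfying the criterion for a sign $\theta$, every $h$-model has $\theta\cdot\mathrm{Bias}\ge0$.*
- *(b) In the graph of Section 2, with the edge $D\to Y$ and with $S$ declared concave, every $h$-model has $\mathrm{Bias}\le0$.*
- *(c) For some real $\lambda$, the function $e^{-\lambda x}h(x)$ is concave on $J$.*

**Corollary 1.** *Suppose $h(J)=(p,q)$.*

- *The logistic link satisfies these conditions if and only if*
$$\arcsin\sqrt q-\arcsin\sqrt p\le\pi/4 .$$
- *The probit link never satisfies them when $p=0$. When $q=1$, it satisfies them if and only if $p\ge1/2$.*

Logistic selection thus obeys the criterion if all selection probabilities are below one half, or all are above one half, or all lie between $0.15$ and $0.85$. It can fail if they range from $0.1$ to $0.9$.

## 5 Discussion

### 5.1 Connections to existing work

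Most graphical work on selection asks whether an effect is identified. Examples are Rohde and Hazlett (2022), Abouei et al. (2024) and Chen and Mooij (2026). Our question arises when adjustment does not identify it.

Signed causal graphs were developed by VanderWeele et al. (2008) and VanderWeele and Robins (2010), who give sufficient conditions for the direction of confounding. Lemma A.3 is a standard fact from that theory. For colliders, VanderWeele and Robins (2009) use sufficient-cause representations. Jiang and Ding (2017) and Nguyen et al. (2019) treat specific structures with binary variables, and Ding and Miratrix (2015) study M-shaped structures. Knox et al. (2020) sign the bias in police records through assumptions on principal strata.

The closest precursor is the theory of qualitative probabilistic networks (Wellman, 1990). Wellman and Henrion (1993) sign the association between two parents of an observed collider by a multiplicative interaction. Druzdzel and Henrion (1993a) propagate such signs through a network, by rules that can fail for non-binary variables (Carter, 2024). Druzdzel and Henrion (1993b) identified the problem of a further hidden parent and gave a matrix condition that handles it at one collider. Statement (b) of Theorem 2 is a condition of that kind. To our knowledge, its closed form (c), its sufficiency across entire graphs, and Theorem 1 are new.

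Our main tool is a correlation inequality, Lemma A.2. The classical inequality of Fortuin et al. (1971) does not apply. Three causes competing at one collider have three negative pairwise interactions, and no reversal of scales makes them all positive.

The proof borrows two ideas. It changes a variable in one factor at a time, as in Weitz (2006), and it uses the conditioning argument of Feder and Mihail (1992). The ingredient that joins them is Lemma A.1, which removes a concave collider from the model at the cost of an exponential reweighting of its parents.

### 5.2 Library of examples

In each example $D\to Y$ is present, all conditioned vertices are declared concave, and edges are positive unless stated otherwise.

| Structure | Conclusion |
|---|---|
| Attrition: $D\to S\leftarrow U_i\to Y$ for any number of $U_i$, with further independent causes of $S$ | $\mathrm{Bias}\le0$ |
| M-graph: $D\leftarrow U\to S\leftarrow V\to Y$ | $\mathrm{Bias}\le0$ |
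| Police stops: $D\to S\to Y$ and $S\leftarrow U\to Y$ | $\Delta\le\tau^{\rm dir}\le\tau$ |
| Two screens: $D\to Z\leftarrow U\to S\leftarrow V\to Y$ | $\mathrm{Bias}\ge0$ |
| Screens $C_1,\dots,C_m$ with $D\to C_1$ and $C_m\leftarrow V\to Y$, and any number of independent hidden traits that each help at one screen and hurt at another | $\mathrm{Bias}\le0$ |
| $D\to S\leftarrow U\to Y$ and $U\to D$ | Either sign: two paths disagree |
| $D\to S\leftarrow X\leftarrow U\to Y$ | Either sign: $X$ is a defect |
| $Y\to S$ | Either sign: condition 1 fails |

### 5.3 Lessons

- Edge signs alone do not determine the direction of collider bias. Concave selection makes the usual rule valid on paths without defects, however many paths there are and however they overlap.
- The range of selection probabilities matters, and so does the link. When selection is rare, logit and probit models give different guarantees.
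- Compressing a path can hide a defect. An intermediate cause of selection may make the sign indeterminate.

The results have two limits. First, necessity in Theorem 1 is relative to Definition 2. Knowing that a hidden variable is binary, or that main effects are absent, can sign further paths. Second, we do not know whether (G2) and (T) can be dropped.

## A Technical Appendix

Replacing $Y$ by $-Y$ reverses both the bias and the sign of every path from $D$ to $Y$. We therefore take $\theta=+$ in proving Theorem 1.

### A.1 Definitions

**Definition A.1 (Signed system).** A signed system has finitely many variables $x_i$, each in a finite set $\Omega_i\subset\mathbb R$. Its law is proportional to a product of strictly positive factors $\phi_j(x_{N_j})$. A factor is either *plain*, meaning arbitrary, or *concave*, meaning that
$$\phi_j=\prod_{i\in N_j}m_{ji}(x_i)\cdot h_j\Big(\sum_{i\in N_j}w_{ji}(x_i)\Big).$$
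Here $m_{ji}>0$, the function $h_j$ is positive and concave, and $w_{ji}$ has sign $\eta_{ji}\in\{+,-,?\}$.

An *index* is a sum $T=\sum_{i\in I}w_i(x_i)$, where $w_i$ has sign $\varepsilon_i$. An *output* is a function $g(x_O)$ with sign $\gamma_i$ in each $x_i$, $i\in O$. These labels may also be $?$.

**Definition A.2 (Chain).** A chain from $I$ to $O$ is a sequence $i_0,j_1,i_1,\dots,j_k,i_k$, with $k\ge0$, of distinct variables and distinct factors. It must satisfy $i_0\in I$, $i_k\in O$, and $i_{r-1},i_r\in N_{j_r}$ for each $r$. It is *positive* if all its factors are concave, none of the labels below is $?$, and
$$\varepsilon_{i_0}\prod_{r=1}^k\big(-\eta_{j_ri_{r-1}}\,\eta_{j_ri_r}\big)\,\gamma_{i_k}=+ .$$
Factors of a single variable belong to no chain.

### A.2 Lemmas

#### A.2.1 The correlation inequality

**Lemma A.1.** *Let $T$ and $g$ be random variables on a finite probability space with law $\nu$, and let $\nu_r\propto e^{-rT}\nu$. Suppose that $\operatorname{Cov}_{\nu_r}(\psi(T),g)\ge0$ for all real $r$ and all nondecreasing $\psi$. If $h$ is positive and concave on an interval, then*
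$$M(w)=\frac{\mathbb E_\nu[h(w+T)\,g]}{\mathbb E_\nu[h(w+T)]}$$
*is nonincreasing over those $w$ for which $w+T$ always lies in that interval.*

*Proof.* Comparing two values of $w$ involves finitely many values of $h$. Interpolate these linearly, and approximate the interpolant by Bernstein polynomials, which preserve positivity and concavity. We may thus assume that $h$ is smooth.

Fix $w$. Put $r=\mathbb E_\nu h'(w+T)/\mathbb E_\nu h(w+T)$ and
$$\psi(t)=e^{rt}\big(r\,h(w+t)-h'(w+t)\big).$$
Then $\psi'(t)=e^{rt}\big(r^2h(w+t)-h''(w+t)\big)\ge0$. By the choice of $r$, we have $\mathbb E_{\nu_r}\psi(T)=0$. Hence
$$M'(w)=\frac{\mathbb E_\nu[(h'-rh)(w+T)\,g]}{\mathbb E_\nu h(w+T)}=-\frac{\mathbb E_\nu e^{-rT}}{\mathbb E_\nu h(w+T)}\operatorname{Cov}_{\nu_r}(\psi(T),g)\le0.\qquad\square$$

**Lemma A.2 (Correlation inequality).** *In a signed system, suppose that every chain from $I$ to $O$ is positive. Then $\operatorname{Cov}(\psi(T),g)\ge0$ for every nondecreasing $\psi$.*

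*Proof.* We use induction on $\sum_i|\Omega_i|$, over all systems, indices and outputs. With no variables there is nothing to prove.

*Step 1: for $i\in I$, the function $\mathbb E[g\mid x_i]$ has sign $\varepsilon_i$, and it is constant if $\varepsilon_i={?}$.*

Fix values $s<t$ of $x_i$. Give $g$, and each factor containing $x_i$, its own copy of $x_i$. Each assignment of $s$ or $t$ to the copies defines a law on the other variables and a mean of $g$. Setting every copy to $s$ gives $\mathbb E[g\mid x_i=s]$, and likewise for $t$. We switch the copies from $s$ to $t$ one at a time. It suffices to show that each switch moves the mean in direction $\varepsilon_i$ or leaves it unchanged.

The copy in $g$ matters only if $i\in O$. In that case $i$ alone is a chain, so $\gamma_i=\varepsilon_i\ne{?}$, as required.

Now consider the copy in $\phi_j$. Let $\nu$ be the law on the variables other than $x_i$ defined by the factors other than $\phi_j$, at the current values of their copies. Fixing an argument of a concave factor leaves it concave, so $\nu$ is a smaller signed system. Any chain in it from $N_j\setminus\{i\}$ to $O\setminus\{i\}$ becomes a chain of the original system when prefixed by $i,j$.

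Suppose that $\phi_j$ is plain, or that $\varepsilon_i$ or $\eta_{ji}$ is $?$. Then no such chain can exist. Under $\nu$, the output is therefore independent of the variables in $N_j\setminus\{i\}$. Its mean equals $\mathbb E_\nu g$ both before and after the switch.

Otherwise, absorb the one-variable factors $m_{jl}$, $l\ne i$, into $\nu$. Set
$$T'=\sum_{l\in N_j\setminus\{i\}}w_{jl}(x_l),\qquad \kappa=-\varepsilon_i\eta_{ji}.$$
With index $T'$ and output $\kappa g$, every chain of the smaller system is positive. This remains true after multiplying the law by $e^{-rT'}$, which is a product of one-variable factors. By induction, the hypothesis of Lemma A.1 holds for $T'$ and $\kappa g$.

The mean in question is $\mathbb E_\nu[h_j(w+T')g]/\mathbb E_\nu[h_j(w+T')]$, where $w$ is the value of $w_{ji}$ at the copy. By Lemma A.1 it has sign $-\kappa$ in $w$. It therefore has sign $-\kappa\eta_{ji}=\varepsilon_i$ in the copy. This proves Step 1.

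*Step 2: conditioning on a threshold.*

Put $f=\psi(T)$. If every $w_i$ is constant, we are done. Otherwise $T$ is a constant plus a positive combination of nonconstant indicators of the form $B=\mathbb 1\{w_i(x_i)\ge t\}$. Since $\psi$ is nondecreasing, $\operatorname{Cov}(f,T)\ge0$. So at least one of these indicators has $\operatorname{Cov}(f,B)\ge0$.

For that $B$, the function $\mathbb E[f\mid B]$ is nondecreasing. By Step 1, so is $\mathbb E[g\mid B]$. Conditioning on either value of $B$ shrinks $\Omega_i$ and preserves the hypotheses, so $\operatorname{Cov}(f,g\mid B)\ge0$ by induction. Therefore
$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid B)+\operatorname{Cov}\big(\mathbb E[f\mid B],\mathbb E[g\mid B]\big)\ge0.\qquad\square$$

#### A.2.2 Sufficiency

**Lemma A.3.** *Assume (M), fix the noise terms, and intervene on a set $A$. Suppose every directed path from $u\in A$ to $v$ that meets $A$ only at $u$ has sign $\sigma\in\{+,-\}$. Then $v$ has sign $\sigma$ in the value assigned to $u$.*

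*Proof.* Only vertices on those paths can transmit a change from $u$ to $v$. Let $y$ be one of them. All such paths from $u$ to $y$ have a common sign, because each can be completed by the same path from $y$ to $v$. Induction in topological order shows that $y$ has this sign in $u$. $\square$

**Lemma A.4.** *Condition 2 implies $\tau\le\tau^{\rm dir}$.*

*Proof.* Write $\mathcal C_d$ for the value of $\mathcal C$ when $D$ is set to $d$. Suppose $C\in\mathcal C$ lies on a causal path. By condition 2, all directed paths from $D$ to $C$ have one sign, and all those from $C$ to $Y$ have the opposite sign. Every other member of $\mathcal C$ either does not respond to $D$ or does not affect $Y$.

Lemma A.3 now gives $Y_{d,\mathcal C_1}\le Y_{d,\mathcal C_0}$ for every unit and each $d$. On the event $\mathcal C=c$, the value $c$ equals $\mathcal C_0$ or $\mathcal C_1$. Hence $Y_1=Y_{1,\mathcal C_1}\le Y_{1,c}$ and $Y_0=Y_{0,\mathcal C_0}\ge Y_{0,c}$. $\square$

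For the next two lemmas, assume condition 1. Let $R$ consist of $D$, its free parents and all upstream vertices. By (G2), the set $R\cup\mathcal C$ contains the parents of all its members. By (G1) and condition 1, $Y\notin R$.

An *exit* from $u\in R\setminus\{D\}$ is a directed path from $u$ to $Y$ that meets $R\cup\mathcal C$ only at $u$. Let $O$ be the set of vertices with an exit. Let $\gamma_u$ be the common sign of the exits from $u$, or $?$ if they have no common sign.

Each $v\in(R\cup\mathcal C)\setminus\{D\}$ contributes the factor $P(v\mid\text{parents})$, with all conditioned coordinates set to $c$. Its variables are the free parents of $v$, together with $v$ if $v$ is free. Treat the factor as concave if $v$ is declared concave, and as plain otherwise. These factors define two kinds of system.

- $\Sigma$ has variables $R$, and $I=\{D\}$ with label $+$.
- $\Sigma_e$, for $e=0,1$, is obtained by fixing $D=e$. Here $I$ is the set of free parents of $D$, with their edge labels.

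**Lemma A.5.** *Conditions 1 and 3 imply that every chain from $I$ to $O$ in $\Sigma$, $\Sigma_0$ and $\Sigma_1$ is positive.*

*Proof.* Convert a chain into a walk in $G$ as follows. A step through the factor of $v$ becomes an edge into $v$ if it joins $v$ to a parent. It becomes a collider at $v$ if it joins two parents. For $\Sigma_e$, prefix the edge $D\leftarrow i_0$. Finally, append any exit from $i_k$.

Suppose that some chain uses the factor of a free vertex, and take a shortest such chain. Its walk could repeat a vertex $v$ only if $v$ were a variable of the chain and its factor also joined two of its parents. Joining $v$ directly to its own factor would then give a shorter chain that still uses this factor. So the walk is a path.

Any free $v$ whose factor is used has a free parent. By (G2) it is not a parent of $D$, so it is upstream. The path is therefore open. It is non-causal by condition 1, and $v$ is a defect. This contradicts condition 3.

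Thus every chain uses only factors of conditioned vertices. With each choice of exit it gives an open non-causal path, which has sign $+$ by condition 3. Comparing Definitions 3 and A.2 shows that the chain is positive. $\square$

**Lemma A.6.** *If condition 1 holds and all these chains are positive, then $\Delta\ge\tau^{\rm dir}$.*

*Proof.* Let $g_d(x)$ be the mean of $Y$ when $D$ is set to $d$, $\mathcal C$ to $c$, and $R\setminus\{D\}$ to $x$. It depends only on $x_O$, and it has the signs $\gamma_u$ by Lemma A.3.

No directed path from $D$ to a vertex $u\in O$ avoids $\mathcal C$. Otherwise $u$ would lie on a causal path avoiding $\mathcal C$, and could be neither upstream nor a parent of $D$. So $u_{d,c}=u$ on the event $\mathcal C=c$. The noise terms outside $R\cup\mathcal C$ are independent of $R\cup\mathcal C$. Consequently
$$\mathbb E[Y_{d,c}\mid X_R,\mathcal C=c]=g_d(X_O).$$

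We claim that
$$b_d:=\mathbb E[g_d\mid D=1,\mathcal C=c]-\mathbb E[g_d\mid D=0,\mathcal C=c]\ge0 .$$
Let $\rho=P(D=1\mid\text{parents})$. By continuity, we may assume that all factors are strictly positive and that $0<\rho<1$. To arrange this, add a small $\delta$ to each plain factor, each $m_u$ and each $h$, and replace $\rho$ by $\delta+(1-2\delta)\rho$.

Let $P_e$ be the law of $\Sigma_e$. Given $\mathcal C=c$, the law of $X_{R\setminus\{D\}}$ is proportional to $\rho P_1$ when $D=1$ and to $(1-\rho)P_0$ when $D=0$.

Applying Lemma A.2 to each term in (T) gives $\operatorname{Cov}_{P_e}(\rho,g_d)\ge0$. Applying it to $\Sigma$ gives $\mathbb E_{P_1}g_d\ge\mathbb E_{P_0}g_d$. Hence
$$\frac{\mathbb E_{P_1}[\rho g_d]}{\mathbb E_{P_1}[\rho]}\ \ge\ \mathbb E_{P_1}g_d\ \ge\ \mathbb E_{P_0}g_d\ \ge\ \frac{\mathbb E_{P_0}[(1-\rho)g_d]}{\mathbb E_{P_0}[1-\rho]},$$
which proves the claim. Finally, consistency gives
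$$\Delta-\tau^{\rm dir}=P(D=0\mid\mathcal C=c)\,b_1+P(D=1\mid\mathcal C=c)\,b_0\ge0.\qquad\square$$

#### A.2.3 Necessity

A *route* from an upstream vertex is a shortest directed path from it to $\mathcal C$. Its length is the *depth* of the vertex.

**Lemma A.7.** *Assume condition 1, and suppose that some open non-causal path has a defect. Then there are such a path $\pi$ and a nonempty set $K$ of its defects with these properties:*

- *$K$ contains every free collider of $\pi$.*
- *The interiors of the routes from distinct members of $K$ are disjoint from one another and from $\pi$.*

*Proof.* Among pairs $(\pi,K)$ with $K$ nonempty and having the first property, minimize the total depth of $K$.

Suppose that the interior of the route from $x\in K$ first meets $\pi$ at $z$. We have $z\ne Y$ by (G1) and condition 1. We have $z\ne D$ by (G2), since $x$ has a free parent. Replace the part of $\pi$ between $x$ and $z$ by that portion of the route.

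The new path is open, $x$ is not a collider on it, and $z$ is a defect. It is non-causal by condition 1. Remove $x$ and the discarded vertices from $K$, and add $z$. This lowers the total depth, a contradiction.

Next suppose that the interiors of the routes from $x,x'\in K$ meet. Let $z$ be the first common vertex along the route from $x$. Replace the part of $\pi$ between $x$ and $x'$ by the two directed paths into $z$. Remove $x$, $x'$ and the discarded vertices from $K$, and add $z$. This again lowers the total depth. $\square$

**Lemma A.8.** *If the criterion fails, then some compatible model and stratum have $\mathrm{Bias}<0$, with at most three values per vertex.*

*Proof.* In each construction, unused edges have no effect and unused vertices are constant, with value $1$. Each $?$ edge that is used receives a definite sign. For a bit $u$, write $\tilde u$ for $u$ or $1-u$, whichever respects the sign of the edge being used. Binary vertices specified by probabilities are generated by thresholding uniform noise, so that (M) holds.

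We use routes as follows. Interior vertices copy the starting variable $x$, reversing its order on negative edges. The last edge contributes a main effect to $P(C=1\mid\text{parents})$. Conditioning on $C=1$ then multiplies the law by a weight $t(x)$. Up to scale, $t$ can be any positive function that is monotone in the direction prescribed by the signs.

*Condition 1 fails.* There is a vertex $M\ne D$ on a causal path avoiding $\mathcal C$ whose route does not return to that path. Let $D$ be a fair bit, copied along the path as far as $M$. Let $M$ be a bit with $P(M=1\mid D=d)=p_d$, where $p_0\ne p_1$ are ordered as the signs require. Copy $M$ along to $Y$, so that $Y$ is $M$ or $1-M$.

Let the route give $t(0)=1$ and $t(1)=s\ne1$, and put $q_d=1+(s-1)p_d$. With the same choice of sign in both expressions,
$$\Delta=\pm\frac{s(p_1-p_0)}{q_0q_1},\qquad \tau=\pm\frac{(1+s)(p_1-p_0)}{q_0+q_1}.$$
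The ratio $\Delta/\tau$ tends to $2s/(1+s)$ as $p_0,p_1\to0$, and to $2/(1+s)$ as $p_0,p_1\to1$. These limits lie on opposite sides of $1$, while the sign of $\tau$ is fixed. So the bias takes both signs.

*Condition 2 fails.* Some causal path meets $\mathcal C$ and can be given sign $+$. Let $D$ be a fair bit. Each later vertex on the path independently copies $\tilde u$ from its predecessor with probability $1/2$, and is otherwise a fresh fair bit.

Choose a stratum that can occur when every vertex copies. If $S$ is on the path, one of the two values of $D$ gives $S=1$. Condition (C) holds because each vertex has at most one active parent. The path is blocked, so $\Delta=0$. But $Y_1-Y_0$ equals $1$ when every vertex copies and $0$ otherwise, so $\tau>0$.

*Condition 1 holds and condition 3 fails.* If some open non-causal path has a defect, take $(\pi,K)$ from Lemma A.7. Otherwise take a path $\pi$ that violates condition 3, and let $K=\emptyset$. Use only $\pi$ and the routes from $K$. The stratum sets every conditioned vertex to $1$. Order the values of each $x\in K$ so that its weight $t$ must be nondecreasing.

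Every non-collider carries a bit, which is all that its children on $\pi$ use. Below, $u$ and $v$ denote the bits of a vertex's parents on $\pi$.

- A vertex with no parent on $\pi$ is a fair bit. If $D$ has a parent on $\pi$, set $P(D=1\mid u)=(1+\tilde u)/3$. Every other non-collider outside $K$ equals $\tilde u$.
- A conditioned collider contributes a factor proportional to $1+\tilde u+\tilde v$. This satisfies (C), and its $2\times2$ matrix in $(\tilde u,\tilde v)$ has negative determinant. If the collider is not declared concave, we may instead use $1+\tilde u\tilde v$, whose determinant is positive.
- A collider $x\in K$ has weight $t(x)=1+x$. Taking $x=\min(\tilde u,\tilde v)$ gives a positive determinant. Taking $x=\max(\tilde u,\tilde v)$ gives a negative one.
- A non-collider $x\in K$ takes values $0,1,2$, with weights $1,2,2$. Its bit is $\mathbb 1\{x=2\}$. Taking $x=2\tilde u$ gives a positive determinant between $\tilde u$ and this bit. Taking $x=\max(\tilde u,2N)$, with $N$ a fair bit, gives the matrix $\left(\begin{smallmatrix}1/2&1\\1&1\end{smallmatrix}\right)$, whose determinant is negative.

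The table of $(D,Y)$ in the stratum is proportional to a product of nonsingular $2\times2$ matrices, one for each consecutive pair of non-colliders. Thus both treatment values occur, and $\Delta$ has the sign of the product of the determinants.

If $\pi$ has sign $-$, this product is negative. If $\pi$ is unsigned, we can reverse one determinant at will. We do so at a vertex of $K$ or, when $K$ is empty, at a $?$ edge or an undeclared collider. In every case we can arrange $\Delta<0$. The active edges contain no causal path, so $\tau=0$. $\square$

### A.3 Theorems

**Proof of Theorem 1.** Under the criterion, Lemmas A.4–A.6 give $\Delta\ge\tau^{\rm dir}\ge\tau$. Lemma A.8 gives the converse and the bound on the number of values.

It remains to check the criterion efficiently. Conditions 1 and 2 can be checked by reachability and by propagating the sets of attainable signs in topological order. Given these two conditions, condition 3 is equivalent to the positivity of all chains in $\Sigma$, $\Sigma_0$ and $\Sigma_1$. One direction is Lemma A.5. The other follows from Lemmas A.4, A.6 and A.8.

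For each system, form the bipartite graph of variables and factors. Add a node $a$ adjacent to $I$ and a node $b$ adjacent to $O$. Chains are exactly the paths from $a$ to $b$. Label the edges by $\varepsilon$, $\eta$ and $\gamma$, using $?$ at plain factors.

An edge lies on an $a$–$b$ path exactly when it shares a biconnected block with an added edge $ab$. Reject if a $?$ edge does. Otherwise discard the $?$ edges and the added edge, and replace each negative edge by a path of length three.

A chain with $k$ factors and $n$ negative labels now has length $2+2k+2n$. It is positive exactly when this length is $2$ modulo $4$. Arkin et al. (1991) show that, for fixed $P$ and $Q$, one can decide in linear time whether all paths between two given nodes of an undirected graph have length $P$ modulo $Q$. This completes the test. $\square$

**Proof of Theorem 2.** Assume (c), and write $k(x)=e^{-\lambda x}h(x)$. Then
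$$h\Big(\sum_u w_u\Big)=\prod_u e^{\lambda w_u}\cdot k\Big(\sum_u w_u\Big).$$
Every $h$-model therefore satisfies (C), and Theorem 1 gives (a). Statement (b) is a special case of (a).

Assume (b). Let $D$ and $U$ be fair bits, let $Y=U$, and give $W$ any finitely supported law on $J$. For small $\alpha>0$, set
$$P(S=1\mid D,U,W)=h(\alpha D+\alpha U+W),$$
and write $H(t)=\mathbb E\,h(t+W)$. Since $\tau=0$, statement (b) says that $H(0)H(2\alpha)\le H(\alpha)^2$. Letting $\alpha\to0$ gives
$$\frac{H''(0)}{H(0)}\le\Big(\frac{H'(0)}{H(0)}\Big)^2 .$$

As the law of $W$ varies, the point $(H'(0)/H(0),\,H''(0)/H(0))$ ranges over the convex hull $L$ of the curve
$$\{(h'(x)/h(x),\,h''(x)/h(x)):x\in J\}.$$
So $L$ is disjoint from the open convex set $\{(y,z):z>y^2\}$, and some line separates them.

A nonzero linear form that is bounded below on the latter set has a positive coefficient on $z$. After scaling, it is $z-2\lambda y$ for some $\lambda$, and its infimum on that set is $-\lambda^2$. Hence $z-2\lambda y\le-\lambda^2$ on $L$. This says that
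$$h''-2\lambda h'+\lambda^2h\le0\quad\text{on }J,$$
which is (c). $\square$

**Proof of Corollary 1.** With $\ell=\log h$, condition (c) says that $(\ell'-\lambda)^2\le-\ell''$ on $J$.

For the logistic link, $\ell'=1-h$ and $-\ell''=h(1-h)$. Putting $\kappa=1-\lambda$, we need $(\kappa-s)^2\le s(1-s)$ for all $s\in(p,q)$. The difference of the two sides is convex in $s$, so only the endpoints matter. A suitable $\kappa$ exists exactly when
$$q-p\le\sqrt{p(1-p)}+\sqrt{q(1-q)} .$$
Write $p=\sin^2\alpha$ and $q=\sin^2\beta$, with $0\le\alpha<\beta\le\pi/2$. The left side is $\sin(\alpha+\beta)\sin(\beta-\alpha)$, and the right side is $\sin(\alpha+\beta)\cos(\beta-\alpha)$. The condition is therefore $\beta-\alpha\le\pi/4$.

For the probit link, $-\ell''\le1$ everywhere, while $\ell'\to\infty$ as $x\to-\infty$. No $\lambda$ can work when $p=0$. As $x\to\infty$, both $\ell'$ and $\ell''$ tend to zero, so $q=1$ forces $\lambda=0$. The normal distribution function is concave exactly where it is at least $1/2$, which gives the condition $p\ge1/2$. $\square$
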